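\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\dist}{dist}

\title{Why the Batch Order Decides Whether\\ Smooth Surrogates Follow ReLU Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothness constant of a softplus loss diverges as softplus sharpens to ReLU. We ask how long the two networks nevertheless stay together when both are trained with the same fixed step size and the same batches. We assume that weight decay toward a generic point makes the update contract for each fixed activation pattern, and we allow any number of boundary crossings. For almost every decay rate, the two runs stay together for a time polynomial in the sharpness, whatever the batch order. If the order has zero topological entropy, they stay exponentially close forever. Conversely, every order of positive entropy loses this guarantee for some one-neuron problem and some surrogate. With independent random batches, we exhibit a neuron that every sufficiently sharp softplus almost surely leads to a different predictor than ReLU.
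\end{abstract}

\section{Introduction}

Stability bounds for gradient methods usually rest on a Lipschitz gradient \cite{HRS}, and they weaken when it is absent \cite{BFGT}. A familiar remedy for ReLU networks is to replace the activation by a smooth surrogate of sharpness $\beta$. Katende \cite{Katende} observed that the Lipschitz constant $L_\beta$ of the surrogate gradient must diverge, already for one neuron. He proposed instead a contraction criterion for the update map, intended for regions at positive distance from the activation boundaries.

These observations concern bounds, and they leave open what the trajectories do. We say that a surrogate \emph{transfers uniformly} if the distance between its iterates and the ReLU iterates tends to zero as $\beta\to\infty$, uniformly over all time, with the step size $\eta$ held fixed. Smooth theory does not help here, since it lets errors grow by a factor $1+\eta L_\beta$ per step. Pointwise convergence of smoothed gradients, as used in \cite{JR}, gives control over a fixed number of steps at best. The sensitivity analysis of Li, Zhou and Yan \cite{LZY}, which also compares smoothing and step-size limits, treats a finite horizon with finitely many transverse crossings.

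We show that, when each activation pattern gives a contraction, the answer depends on the order in which the batches are presented. We prove:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item a bound, valid for every order and every horizon, on the measure of decay rates for which training comes close to an activation boundary (Theorem~\ref{thm:margin});
\item transfer for polynomially many steps under every order, and uniform transfer under every order of zero entropy, for almost every decay rate (Theorem~\ref{thm:transfer});
\item a converse, so that the orders guaranteeing uniform transfer are exactly those of zero entropy (Theorem~\ref{thm:converse}); and
\item a one-neuron example in which random batches separate softplus from ReLU permanently after polynomially many steps (Theorem~\ref{thm:random}).
\end{enumerate}

The closest mathematical work concerns iteration of a single piecewise contraction. Such maps are typically asymptotically periodic, on the interval \cite{NPR,Gaivao} and in higher dimension \cite{GP,JL}. From \cite{Gaivao,GP} we take the strategy of weighing a count of itineraries against the small set of parameters that is bad for each one. Those results are autonomous, and their main applications translate or perturb the map relative to its partition. Here the partition is fixed by the data, the map changes at every step, and no transversality in the parameter is assumed. We are not aware of an earlier result relating smoothing to the entropy of the batch order.

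\section{Setup and Notation}

Let $f(x;\theta)$ be a feedforward network with activation $\sigma(z)=\max\{0,z\}$ and the convention $\sigma'(0)=0$. The vector $\theta\in\R^D$ holds the trained parameters; any others are frozen. There are finitely many samples $x_i$, each with a real-analytic loss $\varphi_i$, and a list of batches numbered $1,\dots,Q$. Let $\Loss_j(\theta)$ be the sum of $\varphi_i(f(x_i;\theta))$ over batch $j$.

An \emph{order} is any sequence $\xi=(\xi_k)_{k\ge1}$ in $\{1,\dots,Q\}$. Let $p_\xi(n)$ be the number of distinct words of $n$ consecutive symbols in $\xi$. The topological entropy of $\xi$ is
\[
h(\xi)=\lim_{n\to\infty}\tfrac1n\log p_\xi(n).
\]
Full-batch, cyclic and shuffle-once orders have zero entropy, as do aperiodic orders such as Sturmian sequences. For $Q\ge2$, independent uniform sampling and random reshuffling almost surely have positive entropy.

Training uses weight decay toward a point $v$, for example the initialization:
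\begin{equation}\label{eq:update}
\theta_k=v+t\big(\theta_{k-1}-\eta\nabla\Loss_{\xi_k}(\theta_{k-1})-v\big),\qquad t=\frac1{1+\eta\lambda}.
\end{equation}
This is a gradient step of size $t\eta$ on $\Loss_{\xi_k}+\frac\lambda2\|\theta-v\|^2$. We fix $\eta$ and treat $t$ as the parameter.

A \emph{surrogate} is a family $\sigma_\beta(z)=\psi(\beta z)/\beta$, $\beta\ge1$, where $\psi$ is $C^2$ and
\begin{equation}\label{eq:surrogate}
|\psi(r)-\sigma(r)|+|\psi'(r)-\sigma'(r)|\le Ce^{-|r|/2}\qquad(r\in\R).
\end{equation}
Softplus, $\psi(r)=\log(1+e^r)$, qualifies, as do SiLU and GELU. We write $\theta_k^\beta$ for the iterates \eqref{eq:update} of the network with activation $\sigma_\beta$, using the same $\theta_0$, $\xi$, $\eta$ and $t$. Positive constants $c,C$ may change from line to line.

\section{Transfer of smooth surrogates and the entropy obstruction}

\subsection{Setting and contraction hypothesis}

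A \emph{pattern} $S$ declares each unit on or off for each sample. Replacing each ReLU by the identity or by zero according to $S$ turns $\Loss_j$ into an analytic function $\Loss_{j,S}$, and turns each pre-activation into a polynomial in $\theta$. Let $\Z$ be the finite set of these polynomials, over all units, samples and patterns. Their signs at $\theta$ determine the true pattern, layer by layer. Define the \emph{margin}
\[
m(\theta)=\min_{z\in\Z}|z(\theta)|.
\]
A \emph{branch} is a pair $\alpha=(j,S)$, with the analytic map
\[
F_\alpha(u,t)=v+t\big(u-\eta\nabla\Loss_{j,S}(u)-v\big).
\]
Each step of \eqref{eq:update} applies the branch determined by the current batch and the current signs.

\begin{assumption}[Contraction for each pattern]\label{ass}
We have $m(v)>0$. There are a closed ball $B$ centered at $v$ and numbers $t_1,\rho\in(0,1)$ such that each $F_\alpha(\cdot,t_1)$ is $\rho$-Lipschitz on $B$ and maps $B$ into its interior.
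\end{assumption}

The same properties then hold for all $t\in J:=[0,t_1]$.

\medskip\noindent\emph{Interpretation.}
This is the contraction criterion of \cite{Katende}, imposed on each pattern separately, with no restriction on crossings. If each unit has a trained bias, then $m(v)>0$ for almost every $v$. The remaining conditions hold in the following two cases.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item \emph{One hidden layer, any positive decay.} Freeze the output weights, and let the $\varphi_i$ be convex with bounded second derivative. Then all $\Loss_{j,S}$ are convex and $L$-smooth for some $L$, so their gradient steps are nonexpansive for $\eta\le2/L$. Any $t_1<1$ works, with $\rho=t_1$ and any sufficiently large ball.
\item \emph{Any depth, all layers trained, sufficient decay.} On a ball of radius $R$, suppose $-\gamma I\preceq\nabla^2\Loss_{j,S}\preceq LI$ with $\gamma\ge0$, and $\|\nabla\Loss_{j,S}(v)\|\le G$. For $\eta\le2/L$ the gradient steps are $(1+\eta\gamma)$-Lipschitz. Hence $t_1=1/(1+\eta\lambda_1)$ works for any $\lambda_1>\gamma+G/R$.
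\end{enumerate}

Assumption~\ref{ass} is in force in Sections~\ref{sec:margin} and~\ref{sec:transfer}.

\subsection{How close training comes to an activation boundary}\label{sec:margin}

For a word $w=\alpha_1\cdots\alpha_k$ of branches, let $F_w(u,t)$ be the result of applying $F_{\alpha_1}(\cdot,t),\dots,F_{\alpha_k}(\cdot,t)$ to $u$ in turn, whether or not training would select these branches. Write $w|k$ for the prefix of length $k$ of a longer word. Summing a geometric series shows that the maps $F_w$ are Lipschitz on $B\times J$, uniformly in $w$.

They also extend to a common complex domain. Let $B_r\subset\mathbb C^D$ and $J_s\subset\mathbb C$ be the open $r$- and $s$-neighborhoods of $B$ and $J$. For small $r,s$, each $F_\alpha$ is holomorphic on $B_r\times J_s$, with $\|D_uF_\alpha\|\le\rho'<1$ and $\|\partial_tF_\alpha\|\le C$. Shrink $s$ so that $\rho'r+Cs<r$. Then every $F_w$ maps $B_r\times J_s$ holomorphically into $B_r$.

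Let $\mathcal G$ be the closure, under locally uniform convergence on $J_s$, of the functions $t\mapsto z(F_w(u,t))$ with $z\in\Z$, $u\in B$ and $w$ nonempty.

\begin{lemma}[Small sublevel sets]\label{lem:sublevel}
Each $g\in\mathcal G$ has finitely many zeros in $J$. There are $C$ and $\nu\ge1$ such that $\Leb\{t\in J:|g(t)|\le\delta\}\le C\delta^{1/\nu}$ for all $g\in\mathcal G$ and $\delta>0$.
\end{lemma}

\begin{proof}
The family is uniformly bounded, hence compact by Montel's theorem. Since $F_w(u,0)=v$, each member satisfies $|g(0)|\ge m(v)>0$. This gives the first claim.

Fix $g_0\in\mathcal G$, and choose $s'\in(0,s)$ so that $g_0$ has no zero on $\partial J_{s'}$. Every $g$ near $g_0$ is bounded below in modulus on $\partial J_{s'}$ by a common positive constant. By Rouch\'e's theorem it has the same number $d$ of zeros $\zeta_1,\dots,\zeta_d$ in $J_{s'}$. The minimum modulus principle, applied to $g(t)/\prod_i(t-\zeta_i)$, gives $|g(t)|\ge c\prod_i|t-\zeta_i|$ on $J$, with $c$ uniform near $g_0$. This yields the bound near $g_0$ with $\nu=\max\{d,1\}$. Finitely many such neighborhoods cover $\mathcal G$.
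\end{proof}

The next lemma is what allows us to count itineraries in any dimension.

\begin{lemma}[Close approaches are sparse]\label{lem:sparse}
For each $\varepsilon\in(0,1)$ there are a finite nonempty set $E\subset J$ and constants $c_0>0$ and $M,n_0\ge1$ with the following property. For every word $w$ of length $n$ and every $(u,t)\in B\times J$, at most $\varepsilon n+n_0$ indices $1\le k\le n$ satisfy
\begin{equation}\label{eq:close}
m(F_{w|k}(u,t))<c_0\dist(t,E)^M.
\end{equation}
\end{lemma}

\begin{proof}
A \emph{marked word} is a word of branches in which some positions $k$ carry a mark $z_k\in\Z$. Call it \emph{dense} if, for each $k$, its prefix of length $k$ has at least $\varepsilon k$ marks. Put
\[
V(w)=\{(u,t)\in B\times J:\ z_k(F_{w|k}(u,t))=0\text{ for all marked }k\}.
\]
We claim that for some $n_0$, every dense marked word $w$ of length $n_0$ has the property that $V(w)$ projects to a finite subset of $J$.

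Suppose not. Dense marked words with infinite projection are closed under taking prefixes. By K\"onig's lemma there is an infinite dense marked word $w$ such that every $V(w|k)$ has infinite projection. The equations for the $V(w|k)$ define a decreasing sequence of complex analytic subsets of $B_r\times J_s$. Such a sequence is eventually constant on every compact set \cite[\S5.7]{Chirka}. Hence, for infinitely many $t\in J$, some $u(t)\in B$ satisfies all the equations at once.

For marked $k$, let $g_k(t)=z_k(F_{w|k}(v,t))$. At each of these infinitely many $t$, comparison with the orbit of $u(t)$ gives $|g_k(t)|\le C\rho^k$. There are infinitely many marks, so a subsequence of the $g_k$ converges to a member of $\mathcal G$ with infinitely many zeros in $J$. This contradicts Lemma~\ref{lem:sublevel} and proves the claim.

Let $E$ consist of $0$ and all the finite projections in the claim. We use the \L ojasiewicz inequality \cite[Theorem~6.4]{BM}: if $H_1,H_2$ are continuous subanalytic functions on a compact subanalytic set, and $H_2$ vanishes wherever $H_1$ does, then $|H_1|\ge c|H_2|^M$ for some $c,M>0$. It provides $c_0$ and $M\ge1$ such that, for each of the finitely many dense marked words of length $n_0$,
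\[
\max_{k\text{ marked}}|z_k(F_{w|k}(u,t))|\ge c_0\dist(t,E)^M\quad\text{on }B\times J.
\]

Now take any word of length $n$ and any $(u,t)$. Mark each index satisfying \eqref{eq:close} by a polynomial attaining the margin. The orbit stays in $B$, so no block of $n_0$ consecutive positions is dense. Thus for each $0\le i\le n-n_0$ there is $1\le k\le n_0$ such that $(i,i+k]$ has fewer than $\varepsilon k$ marks. Starting at $i=0$, we cover all but at most $n_0$ positions by consecutive intervals of this kind.
\end{proof}

\begin{theorem}[Margin bound for an arbitrary order]\label{thm:margin}
There are $C,\kappa>0$ such that for every order $\xi$, every $\theta_0\in B$, every $N\in\{1,2,\dots,\infty\}$ and every $\delta\in(0,1)$,
\[
\Leb\{t\in J:\ m(\theta_k)\le\delta\text{ for some }1\le k\le N\}
\le C\delta^\kappa\min\{N,\,p_\xi(n)\},
\qquad n=\Big\lceil\frac{\log\delta}{\log\rho}\Big\rceil.
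\]
\end{theorem}

\begin{proof}
There are at most $\Gamma=3^{|\Z|}$ sign vectors $(\operatorname{sgn}z(\theta))_{z\in\Z}$. Choose $\varepsilon\in(0,1)$ with $\Gamma^\varepsilon\le\rho^{-1/(4\nu)}$ and apply Lemma~\ref{lem:sparse}. Put
\[
\kappa_0=\frac1{4\nu M(D+1)},\qquad
J'=\{t\in J:\dist(t,E)\ge\delta^{\kappa_0}\},\qquad
\Delta=c_0\delta^{M\kappa_0}.
\]
Then $\Leb(J\setminus J')\le C\delta^{\kappa_0}$.

\emph{Counting itineraries.} Fix a word of $n$ batches. We count the branch words that training selects along it, over all starting points and parameters $(u,t)\in B\times J'$. By the uniform Lipschitz bound, $B\times J'$ can be split into at most $C\Delta^{-(D+1)}$ pieces on which every function $z\circ F_w$ oscillates by less than $\Delta$.

Fix a piece and a point $(u_*,t_*)$ in it. Arrange in a tree the sequences of sign vectors, at times $0,\dots,n-1$, produced by runs from this piece. A node of depth $k\ge1$ determines the first $k$ branches $w|k$. If it has two children, then some $z\circ F_{w|k}$ has nonconstant sign on the piece, and so $m(F_{w|k}(u_*,t_*))<\Delta$. By Lemma~\ref{lem:sparse}, a path from the root meets at most $1+\varepsilon n+n_0$ nodes with more than one child. The tree therefore has at most $\Gamma^{1+\varepsilon n+n_0}$ leaves. Summing over pieces, the number of selected branch words is at most
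\begin{equation}\label{eq:count}
C\Delta^{-(D+1)}\Gamma^{\varepsilon n}\le C\delta^{-1/(2\nu)}.
\end{equation}

\emph{Late steps.} Suppose a run along the fixed batch word, from any $u\in B$ and with $t\in J'$, selects $w$ and ends with margin at most $\delta$. Since $\rho^n\le\delta$, some $z\in\Z$ has $|z(F_w(v,t))|\le C\delta$. By Lemma~\ref{lem:sublevel} and \eqref{eq:count}, all such $t$ lie in a set of measure at most $C\delta^{1/(2\nu)}$ that depends only on the batch word. For $n<k\le N$, apply this with $u=\theta_{k-n}$ and the batch word $\xi_{k-n+1}\cdots\xi_k$. At most $\min\{N,p_\xi(n)\}$ different batch words occur.

\emph{Early steps.} For $1\le k\le n$, apply Lemma~\ref{lem:sublevel} to $z(F_{w|k}(\theta_0,t))$, where $w$ ranges over the words counted in \eqref{eq:count} for $\xi_1\cdots\xi_n$. These steps contribute measure at most $Cn\delta^{1/(2\nu)}$.

Since $n\le C(1+\log(1/\delta))$ and $\kappa_0<1/(2\nu)$, the theorem follows with $\kappa=\kappa_0$.
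\end{proof}

\paragraph{Takeaway (steps vs.\ words).}
The bound grows with the number of distinct batch words of logarithmic length that training has seen. Repeating a word costs nothing.

\subsection{Why surrogates transfer under orders of zero entropy}\label{sec:transfer}

\begin{theorem}[Transfer at a fixed step size]\label{thm:transfer}
Let $\kappa$ be as in Theorem~\ref{thm:margin}. Fix an order $\xi$ and a point $\theta_0\in B$ with $m(\theta_0)>0$. For almost every $t\in J$ the following hold, for every surrogate.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all large $\beta$, we have $\|\theta_k^\beta-\theta_k\|\le e^{-\sqrt\beta/9}$ for all $k\le\beta^{\kappa/5}$.
\item If $h(\xi)<\kappa\log(1/\rho)$, and in particular if $h(\xi)=0$, then $\inf_km(\theta_k)>0$. Moreover, there is $c>0$ such that for all large $\beta$,
\[
\sup_{k\ge0}\|\theta^\beta_k-\theta_k\|\le e^{-c\beta}.
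\]
\item Every ReLU run from a point $\theta_0'\in B$ close enough to $\theta_0$ satisfies $\|\theta_k'-\theta_k\|\le\rho^k\|\theta_0'-\theta_0\|$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Letting $\delta\to0$ in Theorem~\ref{thm:margin} with $N$ fixed shows that, for almost every $t$, all margins are positive. Next take $N=2^j$ and $\delta=2^{-2j/\kappa}$. The resulting bounds are summable in $j$. By the Borel--Cantelli lemma, for almost every $t$ there is $c(t)>0$ with
\begin{equation}\label{eq:poly}
m(\theta_k)\ge c(t)(k+1)^{-2/\kappa}\qquad(k\ge0).
\end{equation}
If $h(\xi)<\kappa\log(1/\rho)$, then $\delta^\kappa p_\xi(n)\to0$ as $\delta\to0$. Taking $N=\infty$ gives $\inf_km(\theta_k)>0$ for almost every $t$.

Let $\ell$ be a common Lipschitz constant on $B$ of the polynomials in $\Z$. By \eqref{eq:poly}, if $\theta_0'$ is close to $\theta_0$ then $\ell\rho^k\|\theta_0'-\theta_0\|<m(\theta_k)$ for all $k$. By induction the two runs select the same branches, which proves (c).

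Now suppose $m(\theta_k)\ge\delta\ge\beta^{-1/2}$ for all $k<N$. We show by induction that, for $\beta$ large independently of $N$,
\begin{equation}\label{eq:track}
e_k:=\|\theta^\beta_k-\theta_k\|\le\frac{C_1}{1-\rho}\,e^{-\beta\delta/8}\qquad(k\le N),
\end{equation}
where $C_1$ is specified below. For large $\beta$ the right side is less than $\delta/(2\ell)$, and less than the distance from $\bigcup_\alpha F_\alpha(B\times J)$ to $\partial B$. So if \eqref{eq:track} holds at $k<N$, then $\theta_k^\beta$ lies in $B$, has the same signs as $\theta_k$, and has margin at least $\delta/2$.

Since $|\sigma_\beta-\sigma|\le C/\beta$, the pre-activations of the surrogate and ReLU networks at $\theta^\beta_k$ differ by $O(1/\beta)$. The surrogate pre-activations thus have the same signs, and modulus at least $\delta/4$. By \eqref{eq:surrogate}, at these arguments $\sigma_\beta$ and $\sigma_\beta'$ are within $Ce^{-\beta\delta/8}$ of the linear function prescribed by the pattern and of its slope. Propagating these errors through the finitely many operations of the forward and backward passes gives
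\[
\|\theta_{k+1}^\beta-F_\alpha(\theta^\beta_k,t)\|\le C_1e^{-\beta\delta/8},
\]
where $\alpha$ is the branch selected by $\theta_k$ and $C_1$ is uniform on $B$. Hence $e_{k+1}\le\rho e_k+C_1e^{-\beta\delta/8}$, which closes the induction.

For (a), use \eqref{eq:track} with $\delta=\beta^{-1/2}$ and $N=\lfloor\beta^{\kappa/5}\rfloor$, as \eqref{eq:poly} permits. For (b), use $\delta=\inf_km(\theta_k)$ and $N=\infty$.
\end{proof}

\begin{remark}[Decay toward the origin]\label{rem:origin}
The condition $m(v)>0$ cannot simply be dropped. Take $v=0$, the neuron $\sigma(wx+b)$ with squared loss and one label $y>0$, and an inactive start. The ReLU neuron stays inactive. The softplus pre-activation exceeds $-1/\beta$ after $O(\log\beta)$ steps, and within one more step it exceeds a positive constant.

In case (A), transfer can fail for $v=0$ and generic data only after a unit has been inactive on a whole batch. Indeed, the proof of Theorem~\ref{thm:margin} uses only that the branches are analytic contractions of $B$, selected by the batch and the signs, with $z(F_\alpha(u,0))\ne0$ on $B$. Suppose the whole hidden layer is trained, the loss is squared, the output weights $a_r$ are nonzero, and there is no output bias. Include the bias coordinate in the inputs. In the variable $u=\theta/t$ the branches are $tu-\eta\nabla\Loss_{j,S}(tu)$. At $t=0$, unit $r$ then has pre-activation $\eta a_r\sum_ly_l\langle x_l,x_i\rangle$ on sample $i$, where $l$ runs over its active samples in the batch. For generic data, every nonempty sum of this form is nonzero. Keep only the branches in which all these sums are nonempty, redirect any other selection to one of them, and start from $u_1=\theta_0-\eta\nabla\Loss_{\xi_1}(\theta_0)$. If $m(\theta_0),m(u_1)>0$, the conclusions of Theorem~\ref{thm:transfer} follow up to the first step, if any, at which a unit is inactive on its entire batch.
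\end{remark}

\subsection{Failure of uniform transfer for every order of positive entropy}

Our counterexamples use the squared loss $\frac12(f-y)^2$, the center $v=0$, and one neuron $\sigma(\langle\theta,x\rangle-\tau)$. The threshold $\tau$ belongs to the sample: it is an input coordinate whose weight is frozen. We first need an elementary fact about approximation by a sequence.

\begin{lemma}[Sudden approaches]\label{lem:records}
Let $(y_k)_{k\ge0}$ be a real sequence. For Lebesgue almost every limit point $\tau$ of the sequence, infinitely many $k$ satisfy
\begin{equation}\label{eq:record}
0<|y_k-\tau|\le\tfrac12\min_{j<k}|y_j-\tau|.
\end{equation}
\end{lemma}

\begin{proof}
Let $d_k=\min_{j<k}|y_k-y_j|$ and $U_k=(y_k-d_k/3,\,y_k+d_k/3)$. Every $\tau\in U_k\setminus\{y_k\}$ satisfies \eqref{eq:record}. Let $\tau$ be a limit point that is not a term of the sequence. By symmetry assume it is approached from the left. Choose $k_1$ with $y_{k_1}<\tau$, and let $k_{i+1}$ be the first index whose term lies in $(y_{k_i},\tau)$. Then $k_i\to\infty$, the distances $r_i=\tau-y_{k_i}$ decrease to $0$, and
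\[
d_{k_{i+1}}\ge\min\{r_i-r_{i+1},\,r_{i+1}\}.
\]
If the minimum is $r_{i+1}$, then $U_{k_{i+1}}$ covers a third of $(y_{k_{i+1}},\tau)$. Otherwise it covers a third of $(y_{k_i},y_{k_{i+1}})$. Either the first case occurs infinitely often, or the second occurs for all large $i$. In both situations, for every $N$, the set $\bigcup_{k>N}U_k$ covers a third of some arbitrarily short intervals ending at $\tau$. So $\tau$ is not a density point of its complement. By the Lebesgue density theorem, almost every limit point belongs to $\bigcup_{k>N}U_k$ for all $N$.
\end{proof}

\begin{theorem}[Zero entropy is necessary]\label{thm:converse}
Let $h(\xi)>0$. Take any surrogate with $\psi=\sigma$ outside $(-1,1)$ and $0<\psi'<1$ on $(-1,1)$. There is a one-neuron problem satisfying Assumption~\ref{ass}, with $\theta_0=v=0$, such that
\[
\limsup_{\beta\to\infty}\ \sup_k\|\theta^\beta_k-\theta_k\|>0
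\]
for a set of $t\in J$ of positive measure.

Consequently, an order has zero entropy if and only if it gives uniform transfer for almost every $t\in J$, for every problem satisfying Assumption~\ref{ass}, every $\theta_0\in B$ with $m(\theta_0)>0$, and every surrogate.
\end{theorem}

\begin{proof}
\emph{Step 1: a large limit set.} Put $h=h(\xi)$. Let $\Omega$ be the set of sequences $(\omega_j)_{j\ge0}$ such that every word $\omega_j\cdots\omega_1\omega_0$ occurs infinitely often in $\xi$. It is closed and shift-invariant. Let $r(l)$ count the words of length $l$ that occur infinitely often in $\xi$. Each of them, reversed, begins an element of $\Omega$. Only these words occur after some time $k_l$, so $p_\xi(n)\le k_l+r(l)^{\lceil n/l\rceil}$. Hence $r(l)\ge e^{hl}$, and $\Omega$ has entropy at least $h$.

Fix $e^{-h/2}<a<a'<1$. Consider power series with integer coefficients in $[-Q,Q]$ and nonzero constant term. They form a compact family on the unit disc. By Jensen's formula there is $D$ such that each has fewer than $D$ zeros in $[0,a']$. Choose distinct $a_1,\dots,a_D\in[a,a']$ and let $A=\operatorname{diag}(a_i)$. For $t\in[a,a']$ consider
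\begin{equation}\label{eq:linear}
\theta_0=0,\qquad\theta_k=t(A\theta_{k-1}+\xi_k\mathbf 1),\qquad\mathbf 1=(1,\dots,1).
\end{equation}
The limit points of this sequence include the compact set $\pi_t(\Omega)$, where $\pi_t(\omega)_i=t\sum_{j\ge0}(ta_i)^j\omega_j$.

Suppose $\omega$ and $\omega'$ first differ at index $l$. The $i$th coordinate of $\pi_t(\omega)-\pi_t(\omega')$ is $t(ta_i)^lP(ta_i)$, with $P$ in the family above. No such $P$ vanishes at all $D$ points $ta_i$, so compactness gives $\|\pi_t(\omega)-\pi_t(\omega')\|\ge ca^{2l}$. In the metric $a^{2l}$, the Hausdorff dimension of a one-sided subshift is its entropy divided by $\log a^{-2}$ \cite[Proposition~III.1]{Furstenberg}. Therefore
\[
\dim_H\pi_t(\Omega)\ge h/\log a^{-2}>1.
\]

\emph{Step 2: choosing a boundary.} By the Marstrand--Mattila theorem \cite[Chapter~9]{Mattila}, a compact subset of $\R^D$ of dimension greater than one projects to a set of positive length on almost every line. So for each $t\in[a,a']$ and almost every $x$, the sequence $y_k=\langle\theta_k,x\rangle$ has a limit set of positive measure. Apply Lemma~\ref{lem:records}, and then Fubini's theorem in $(t,x,\tau)$. We obtain $x\ne0$ with $I-A-5xx^\top\succ0$, and $\tau\neq0$, such that \eqref{eq:record} holds infinitely often for a set of $t\in[a,a']$ of positive measure.

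\emph{Step 3: the data.} Take $\eta=1$ and put $z=\langle\theta,x\rangle-\tau$. Each batch contains four samples with pre-activations $z,2z,-z,-2z$ and labels $2,-1,0,0$. Their total ReLU loss is $\frac52z^2+\frac52$ for both signs of $z$.

Batch $j$ contains $D$ further samples, whose inputs are the columns of $(I-A-5xx^\top)^{1/2}$. Give them thresholds so negative that their pre-activations exceed $1$ along all the uniformly bounded sequences \eqref{eq:linear}. These inputs form a basis, so we can choose their labels to make $\nabla\Loss_j(\theta)=(I-A)\theta-j\mathbf 1$ wherever they are all active. ReLU training is then exactly \eqref{eq:linear}. All thresholds are nonzero, and $0\preceq\nabla^2\Loss_{j,S}\preceq I-A+5xx^\top\preceq2I$. Hence Assumption~\ref{ass} holds by case (A), with $t_1=a'$.

\emph{Step 4: separation.} Let $k$ satisfy \eqref{eq:record} and set $\beta=1/(2|y_k-\tau|)$. These values of $\beta$ tend to infinity. At all times before $k$ we have $|z|\ge1/\beta$. So, once $\beta\ge1$, the two runs coincide through time $k$. At time $k$ we have $\beta z=\pm\frac12$. The ReLU gradient of the four samples is $5zx=O(1/\beta)$, while their surrogate gradient is
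\[
2\big(\psi'(\pm1)-\psi'(\pm\tfrac12)\big)x+O(1/\beta).
\]
The bracket is nonzero for either sign, so $\|\theta_{k+1}^\beta-\theta_{k+1}\|$ stays bounded away from zero along these $\beta$. The final equivalence follows from this and Theorem~\ref{thm:transfer}(b).
\end{proof}

\subsection{Permanent separation under random batches}

The preceding proof separates the runs at isolated steps, using a surrogate that equals ReLU away from zero. For softplus and random batches the separation can be permanent. We use the neuron $\sigma(wx+b)$ of \cite{Katende}, with $w=1$ frozen and $\theta=b$.

\begin{theorem}[The polynomial horizon cannot be improved]\label{thm:random}
For every integer $d\ge1$ there are batches for this neuron such that the following hold with $\eta=\frac12$ and $b_0=v=0$, for every $t\in[0.9,1]$ and every sufficiently sharp softplus. The constant $C$ depends only on $d$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
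\item If batches are drawn independently and uniformly, there is a random time $T$ with $\mathbb E\,T\le\beta^C$ such that $|b_k^\beta-b_k|>1$ for all $k\ge T$.
\item There is a single order, independent of $t$ and $\beta$, for which $|b^\beta_k-b_k|>1$ at some $k\le C\beta^{1/d}\log\beta$.
\end{enumerate}
This problem satisfies Assumption~\ref{ass} for every $t_1\in(0,1)$.
\end{theorem}

\begin{proof}
Write $[\tau,c]$ for the sample with $x=-\tau$ and $y=c-\tau$. Its ReLU gradient is $(b-c)\mathbf 1_{b>\tau}$. Let $K=10\cdot4^d$. The batches are
\[
\mathsf D_e=\{[-K,e],[K,4K],[3K,0]\},\qquad
\mathsf P=\{[-K,0],[1,8K],[K,-2K],[3K,2K]\},
\]
where $e$ ranges over the integers with $|e|\le4^d$. No threshold is zero, and case (A) applies with $L=4$. A ReLU step sends $b$ to $t$ times the following value:
\[
\begin{array}{c|cccc}
&-K<b\le1&1<b\le K&K<b\le3K&b>3K\\\hline
\mathsf D_e&(b+e)/2&(b+e)/2&2K+e/2&2K+(e-b)/2\\
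\mathsf P&b/2&4K&3K-b/2&4K-b
\end{array}
\]
Define
\[
X=[-0.5K,0.5K]\cup[3.6K,4K],\quad W=[1.5K,2.5K],\quad Y=[-0.6K,0.6K],\quad I=[-0.75K,4.5K].
\]
The table shows that every ReLU step maps $X$ into $X$, maps $W$ into $[1.575K,2.25K]$, and maps $I$ into $[-0.5K,4K]$. In particular the ReLU run stays in $X$, at distance at least $K$ from $W$.

\emph{Softplus steps.} The softplus gradient of $[\tau,c]$ is $(b-c)\sigma_\beta'(b-\tau)+O(1/\beta)$, because $(\sigma_\beta(z)-z)\sigma_\beta'(z)=O(1/\beta)$ uniformly in $z$. At points of $I$ at distance at least $\frac14$ from the thresholds of the batch, the softplus step is therefore within $o(1)$ of the ReLU step. At the other points of $I$ it is within $o(1)$ of a convex combination of the two adjacent formulas. Hence, for large $\beta$, softplus steps preserve both $I$ and $W$.

If $|b-1|\le1/(10\beta)$, then $g=\sigma'_\beta(b-1)$ lies in $[0.475,0.525]$. The batch $\mathsf P$ then sends $b$ to
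\begin{equation}\label{eq:trap}
t\big(4Kg+(1-g)b/2\big)+o(1)\in W.
\end{equation}

\emph{Steering to the boundary.} Put $s=t/2\in[0.45,0.5]$. On $Y$, the softplus step for $\mathsf D_e$ is $b\mapsto s(b+e)+O(e^{-\beta})$, and it preserves $Y$. We choose digits by the greedy rule of noise-shaping quantization \cite{CG}. Given $s_0\in[0.45,0.5]$, set $q_0=-1$ and choose $q_1,q_2,\ldots\in[-1,1]$ successively so that
\[
(1-s/s_0)^d\sum_{j\ge0}q_js^j=-1+\sum_{j\ge1}e_js^j
\]
has integer coefficients as a power series in $s$. This is possible because $e_j-q_j$ depends only on $q_0,\dots,q_{j-1}$. Also $|e_j|\le(1+1/s_0)^d\le4^d$. Starting anywhere in $Y$, the batches $\mathsf D_{e_n},\dots,\mathsf D_{e_1}$ lead to a point $b'=\sum_{j=1}^ne_js^j+O(2^{-n}+e^{-\beta})$. Thus
\begin{equation}\label{eq:steer}
|b'-1|\le C\big(|s-s_0|^d+2^{-n}+e^{-\beta}\big).
\end{equation}

\emph{Part (a).} For any $b\in I$, the softplus images under $\mathsf D_1$ and $\mathsf D_{-1}$ differ by $t+o(1)$. So one of them is at distance at least $\frac14$ from both $K$ and $3K$. A further step $\mathsf D_0$ sends that image into $Y$ or $W$. From $Y$, use \eqref{eq:steer} with $s_0=s$ and $n=\lceil\log_2\beta\rceil+C'$, for a large integer $C'$, and then apply $\mathsf P$. By \eqref{eq:trap} the run enters $W$.

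Thus from every point of $I$, some word of length $\log_2\beta+O(1)$ leads into $W$. Conditionally on the past, it is drawn next with probability at least $\beta^{-C}$. The entry time $T$ into $W$ therefore has expectation $O(\beta^C\log\beta)$, and the run never leaves $W$. Enlarging $C$ proves (a).

\emph{Part (b).} Build the order in rounds $l=1,2,\dots$. In round $l$, let $s_0$ run through a $2^{-l}$-net of $[0.45,0.5]$ with at most $2^l$ points. For each $s_0$ play the block $\mathsf D_0,\mathsf D_{e_{dl}},\dots,\mathsf D_{e_1},\mathsf P$.

Consider a block with $|s-s_0|\le2^{-l}$. If the runs are within distance $1$ when it begins, then $\mathsf D_0$ sends the softplus run into $Y$. By \eqref{eq:steer}, the run is within $C(2^{-dl}+e^{-\beta})$ of $1$ just before $\mathsf P$. This is at most $1/(10\beta)$ for some $l=\frac1d\log_2\beta+O(1)$, and the run then enters $W$. The first $l$ rounds take $O(l2^l)=O(\beta^{1/d}\log\beta)$ steps.
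\end{proof}

\paragraph{Diagnostic message.}
A half-open gate can send the surrogate to a region that neither ReLU branch reaches. Random batches eventually produce such a gate. In the same problem, for almost every $t$, a cyclic order never does once $\beta$ is large.

\section{Implications}

Crossing an activation boundary is different from approaching one. In the last example, alternating $\mathsf D_{4^d}$ and $\mathsf P$ jumps over the thresholds $K$ and $3K$ at every step after the first. Under any order of zero entropy, Theorem~\ref{thm:transfer} shows that a typical trajectory keeps a positive margin however often it crosses. The separation from boundaries required in \cite{Katende} is then automatic. The contraction estimate sought there holds locally under every order, by Theorem~\ref{thm:transfer}(c).

The divergence of $L_\beta$ does not by itself prevent transfer, since $\eta L_\beta$ may tend to infinity in Theorem~\ref{thm:transfer}. Under random sampling, however, the limits of long training and sharp activation need not commute. Theorem~\ref{thm:random}(a) shows this for a whole interval of decay rates, including no decay. Part (b) shows that the exponent in Theorem~\ref{thm:transfer}(a) must depend on the problem.

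The results have three limitations. The positive statements need contraction for each pattern, which for deep networks we verify only under sufficiently strong decay. The exponent $\kappa$ comes from compactness arguments and is not explicit. Finally, Theorem~\ref{thm:converse} uses specially arranged data and a surrogate equal to ReLU away from zero; we do not know whether softplus fails for every order of positive entropy.

\section{Conclusion}

When each activation pattern contracts, a smooth surrogate follows ReLU training for polynomially many steps, for almost every decay rate and under any batch order. No longer horizon holds in general. The orders for which every surrogate is guaranteed to follow forever are exactly those of zero topological entropy.

\end{document}
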